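\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}
\title{Joint overflow in a random switching model\\ without Cram\'er's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
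We consider $d$ coupled M/G/1-queues whose jobs are divided among the servers by a random switch, and study the probability that all stationary workloads exceed their buffers. For arbitrary light-tailed jobs we identify its exponential rate. The main result gives exact asymptotics $Cu^{-p}e^{-Iu}$ without Cram\'er's condition. It holds for job densities with gamma-type tails, non-degenerate switches of Dirichlet type, and buffer proportions that are regular in an explicit sense. Under a general position assumption, regularity holds for almost all work speeds and buffer proportions. We show that overflow can require two mechanisms at once: an exponential tilt of the whole input, and giant jobs, at most one per source. This can happen for exponential jobs even though every single server has an adjustment coefficient. The proofs are carried out in the dual risk model.
\end{abstract}

\section{Introduction}\label{S1}

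A random switch cuts each incoming job into random pieces and hands them to parallel servers. With Poisson arrivals this produces a system of coupled M/G/1-queues. Behme and Strietzel \cite{BS} studied the system with two sources and two servers and asked how fast its buffer exceedance probabilities decay. For light-tailed jobs they assume that both servers have an adjustment coefficient, and for the probability that both buffers are exceeded they obtain an $o(\cdot)$-estimate.

This paper starts from the observation that a random switch works against such assumptions. If a job $X$ is exponential with rate $\mu$ and a server receives a $\operatorname{Beta}(\beta_1,\beta_2)$-distributed share $A$ of it, then $AX$ has a density of order $x^{-\beta_2}e^{-\mu x}$. For $\beta_2>1$ its moment generating function is finite at $\mu$ and infinite beyond, so a fast server has no adjustment coefficient. One of the models simulated in \cite{BS} is of this kind, see Section \ref{S5a}.

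For one server the consequences are well understood. The exceedance probability equals the ruin probability $\Psi(u)$ of a Cram\'er--Lundberg model. Let $\kappa$ be the cumulant function of its claim surplus. If $\kappa(\gamma)=0$ and $\kappa'(\gamma)<\infty$ for some $\gamma>0$, then
$$\Psi(u)\sim Ce^{-\gamma u},$$
and ruin results from many claims with an exponentially tilted law \cite{AA}. If instead the claim density behaves like $x^{-\alpha-1}e^{-\mu x}$ and $\kappa(\mu)<0$, then
$$\Psi(u)\sim Cu^{-\alpha-1}e^{-\mu u},$$
and ruin results from one giant claim \cite{EV,KKM}.

We show that for several servers these mechanisms can act together, and we determine the resulting asymptotics. Theorem \ref{thm-rate} expresses the exponential rate, for all light-tailed jobs and all switches, as the value of a convex program. Theorem \ref{thm-main}, our main result, gives the exact asymptotics and the typical path to ruin, whether or not the optimal tilt lies in the interior of the domain of the cumulant function. It assumes gamma-type tails (for example phase-type, gamma or inverse Gaussian jobs), a non-degenerate switch of Dirichlet type, and a regular buffer vector. The power of $u$ is explicit, and the constant is given by an integral formula. Proposition \ref{prop-generic} shows that regularity is the generic case when the switch is in general position. Boundaries between different regimes are not treated.

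Earlier exact results on multivariate ruin with light tails work in the Cram\'er range. Avram, Palmowski and Pistorius \cite{APP} treat two insurers that share one claim process in fixed proportions. Pan and Borovkov \cite{PB} and Borovkov and Palmowski \cite{BP} treat simultaneous ruin for random walks and L\'evy processes when the optimal tilt is an interior point. D\k{e}bicki, Ji and Rolski \cite{DJR} treat ruin of both components of a planar Brownian motion. Logarithmic asymptotics for hitting a remote set are given in \cite{Col}. For heavy tails, where no tilt occurs, we refer to \cite{HLMS,SS,DF}.

A tilt accompanied by one macroscopic summand is known from statistical mechanics. The closest result to ours is due to Berger, Giacomin and Khatib \cite{BGK}, who obtain sharp asymptotics for a bivariate renewal mass function when one coordinate is heavy-tailed after tilting; see also \cite{Ber}. The underlying convex geometry appears for two-species condensation in \cite{Gro} and for the saturation of correlation lengths in \cite{AOV}. These works concern the endpoint of a path. We deal with $d$ suprema, attained at different times, so that there can be several successive tilts and several giant claims. To our knowledge, exact multivariate ruin asymptotics in this mixed regime are new. Our proof starts from a multivariate form of the last passage formula of Bene\v{s} \cite{Ben} and uses the truncation argument of Fuk and Nagaev \cite{FN}.

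Section \ref{S2} introduces the switching model and its dual. Section \ref{S3} gives the exponential rate. Section \ref{S4} contains the exact asymptotics, first for the risk model and then for the switch. Examples follow in Section \ref{S5}, and the proofs are given in Section \ref{S6}.

\section{The switching model and its dual}\label{S2}

\subsection{The random switching model}

There are servers $i\in[d]=\{1,\dots,d\}$ with speeds $c_i>0$ and a finite set $\cJ$ of independent sources. Source $j$ emits jobs at Poisson rate $\lambda_j>0$. Their sizes are i.i.d.\ copies of $X_j>0$. Each job is split according to a fresh copy of a random probability vector $A_j=(A_{ij})_{i\in[d]}$, independent of everything else, so that server $i$ receives $A_{ij}X_j$. The model of \cite{BS} has $d=|\cJ|=2$. Throughout we assume
\begin{equation}\label{eq-standing}
0<\sum_{j}\lambda_j\EE[A_{ij}]\EE[X_j]<c_i\quad(i\in[d]),\qquad \EE[e^{xX_j}]<\infty\quad(j\in\cJ)\ \text{ for some }x>0 .
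\end{equation}
Let $W$ be the stationary workload vector. For $b\in(0,\infty)^d$ we study
$$\Upsilon_\wedge(u)=\PP(W_i>ub_i\text{ for all }i\in[d]),\qquad u\to\infty .$$

\subsection{The dual risk model}

Let $R(s)$ be the sum of the vectors $X_jA_j$, now called \emph{claims}, that arrive in $[0,s]$, minus $sc$. Set $M_i=\sup_{s\ge0}R_i(s)$. The probability that all components are ruined, possibly at different times, is
$$\Psi_\wedge(u)=\PP(M_i>ub_i\text{ for all }i\in[d]).$$
By time reversal $W$ and $M$ have the same law (\cite[Lem.~1]{BBRW}, \cite[Lem.~2.1]{BS}), so
\begin{equation}\label{eq-dual}
\Upsilon_\wedge(u)=\Psi_\wedge(u).
\end{equation}
With $\nu=\sum_j\lambda_j\PP(X_jA_j\in\cdot)$, the cumulant function of $R$ and its drift under the tilt $\theta$ are
$$\kappa(\theta)=\int(e^{\theta\cdot x}-1)\,\nu(\diff x)-c\cdot\theta,\qquad m(\theta)=\int xe^{\theta\cdot x}\,\nu(\diff x)-c .$$
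Both may be infinite.

\subsection{Further notations}

For a vector $x$ and an index set $S$, the vector $x_S$ keeps the coordinates in $S$ and has zeros elsewhere. We identify the space of such vectors with $\RR^S$. Inequalities between vectors, or between a vector and a number, hold coordinatewise. We write $|x|$ for the $L^1$-norm and $e_i$ for the unit vectors. For a set, $|\cdot|$ is its cardinality or its volume. Empty products, and volumes, densities and integrals in dimension zero, equal $1$.

\section{The general light-tailed case}\label{S3}

Define the compact convex set and its support function
$$\cD=\{\theta\ge0:\ \kappa(\theta_S)\le0\text{ for all }S\subset[d]\},\qquad I(b)=\max_{\theta\in\cD}\theta\cdot b>0 .$$

\begin{theorem}\label{thm-rate}
Assume \eqref{eq-standing}. For every $b\in(0,\infty)^d$,
$$\lim_{u\to\infty}u^{-1}\log\Psi_\wedge(u)=\lim_{u\to\infty}u^{-1}\log\Upsilon_\wedge(u)=-I(b).$$
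\end{theorem}

A maximiser $\theta$ can be held in place by a constraint $\kappa(\theta_S)\le0$, or by the boundary of the domain of $\kappa$. In the next section, constraints of the first kind produce periods of tilted input, and those of the second kind produce giant claims.

\section{The case of gamma-type tails}\label{S4}

We now add the following assumptions.
\begin{enumerate}
\item[(A1)] $X_j$ has a density with $f_j(x)\sim\zeta_jx^{\rho_j-1}e^{-\mu_jx}$, where $\zeta_j,\mu_j>0$ and $\rho_j\in\RR$.
\item[(A2)] $A_j=\sum_{k\in N_j}D_ka_k$. Here the $N_j$ are disjoint finite index sets and the \emph{patterns} $a_k\in\RR^d$ are fixed probability vectors. The weights $(D_k)_{k\in N_j}$ have density $h_j(z)\prod_{k\in N_j}z_k^{\beta_k-1}$ on the unit simplex, with $\beta_k>0$ and with $h_j$ continuous and positive on the closed simplex.
\item[(A3)] The patterns span $\RR^d$, and any two servers receive parts of the same job with positive probability.
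\end{enumerate}
The density in (A2) refers to Lebesgue measure in $|N_j|-1$ of the coordinates. The case $|N_j|=1$, with $h_j=\beta_k=1$, is a deterministic switch. The patterns $e_1,\dots,e_d$ give the Beta and Dirichlet switches. We write $\beta(L)=\sum_{k\in L}\beta_k$.

\subsection{Results in the risk context}\label{S4a}

For $\theta\ge0$, the \emph{active} components and the \emph{saturated} patterns are
$$S_0=\{i:\theta_i>0\},\qquad K_j=\{k\in N_j:\theta\cdot a_k=\mu_j\},\qquad K=\bigcup_jK_j .$$
Further set
$$\cJ^*=\{j:K_j\neq\emptyset\},\qquad \alpha_j=\beta(N_j\setminus K_j)-\rho_j,\qquad v_k=(a_k)_{S_0},\qquad V=\operatorname{span}\{v_k:k\in K\}.$$
For $S\subset S_0$ let $K(S)=\{k\in K:v_k\in\RR^S\}$. A non-empty $S\subset S_0$ is \emph{tight} if $\kappa(\theta_S)=0$.

\begin{lemma}\label{lem-structure}
Assume (A1)--(A3) and let $\theta\ge0$. Then $\kappa(\theta)<\infty$ if and only if $\theta\cdot a_k\le\mu_j$ for all $j$ and $k\in N_j$, and $\alpha_j>0$ for all $j\in\cJ^*$. If $\theta\in\cD$, the tight sets form a chain $S_1\supsetneq\dots\supsetneq S_r$ with $r\ge0$.
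\end{lemma}

Note that $S_1=S_0$ is possible. We put $S_{r+1}=\emptyset$ and $m_l=m(\theta_{S_l})$.

We next describe the candidate path to ruin. Suppose that the $m_l$ are finite, and let numbers $\tau_1,\dots,\tau_r>0$ and $\sigma_k>0$, $k\in K$, be given. Let $\varphi$ be the continuous path from $0$ that has slopes $m_1,\dots,m_r$ on successive intervals of lengths $\tau_1,\dots,\tau_r$, and slope $m_{r+1}<0$ afterwards. Each source $j\in\cJ^*$ adds one jump $z_j=\sum_{k\in K_j}\sigma_ka_k$ at a time $U_j$, and these times are independent. The source is called \emph{late} if $K_j\subset K(S_1)$, and \emph{early} otherwise. For an early source $U_j=0$. For a late source $U_j$ lies in $[0,\tau_1+\dots+\tau_r]$, with density proportional to $\Gamma_j(S_l)$ on the $l$-th interval, where
$$\Gamma_j(S)=\one\{K_j\subset K(S)\}\prod_{k\in N_j\setminus K_j}\frac{\Gamma(\beta_k)}{(\mu_j-\theta_S\cdot a_k)^{\beta_k}} .$$
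The suprema of the resulting path are
$$\Phi_i=\sup_{s\ge0}\Big(\varphi_i(s)+\sum_{j\in\cJ^*}z_{j,i}\one\{U_j\le s\}\Big).$$

\begin{definition}\label{def-regular}
A vector $b\in(0,\infty)^d$ is \emph{regular} if there are $\theta\in\cD$ with $\theta\cdot b=I(b)$ and numbers $\tau_l>0$, $\sigma_k>0$ such that:
\begin{enumerate}
\item[(R1)] the $m_l$ are finite and $b_{S_0}=\sum_{l=1}^r\tau_l(m_l)_{S_l}+\sum_{k\in K}\sigma_kv_k$;
\item[(R2)] the $r+|K|$ vectors $(m_l)_{S_l}$ and $v_k$ are linearly independent, and $\RR^{S_1}+V=\RR^{S_0}$;
\item[(R3)] $\PP(\Phi_i=b_i)=0$ for $i\notin S_0$, and $P_*:=\PP(\Phi_i>b_i\text{ for all }i\notin S_0)>0$.
\end{enumerate}
\end{definition}

This is a non-degenerate form of the optimality conditions for $I(b)$. For $\delta>0$ and a relatively open set $O\subset[0,\infty)^{\cJ^*}$, let $G_u(\delta,O)$ be the following event: there are claims, one from each source $j\in\cJ^*$, whose arrival times $s_j$ satisfy $(s_j/u)_j\in O$ and
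$$\Big|R(s)-u\varphi(s/u)-u\sum_{j\in\cJ^*}z_j\one\{s_j\le s\}\Big|\le\delta(u+s)\quad\text{for all }s\ge0 .$$

\begin{theorem}\label{thm-main}
Assume \eqref{eq-standing} and (A1)--(A3), and let $b$ be regular.
\begin{enumerate}[(i)]
\item There is a constant $C_\wedge\in(0,\infty)$ such that
$$\Psi_\wedge(u)\sim C_\wedge\,u^{-p}e^{-I(b)u},$$
where
\begin{equation}\label{eq-p}
p=\frac{|S_0|-|K|-r}{2}+\sum_{j\in\cJ^*}\big(\alpha_j+|K_j|-\one\{j\text{ is late}\}\big).
\end{equation}
The constant is $C_\wedge=P_*C_0$ with $C_0$ from \eqref{eq-C0}.
\item For all $\delta>0$ and all relatively open $O$,
$$\liminf_{u\to\infty}\PP\big(G_u(\delta,O)\mid M>ub\big)\ge\PP\big(U\in O\mid\Phi_i>b_i\text{ for all }i\notin S_0\big).$$
\end{enumerate}
\end{theorem}

Taking for $O$ the whole space shows that, given ruin, the path follows the above scenario with probability tending to one. On the time scale $u$, each source in $\cJ^*$ produces exactly one claim of order $u$, and the other sources produce none. The case $K=\emptyset$ is the Cram\'er case, and $r=0$ is the case of giant claims alone. Both mechanisms are present when $K\ne\emptyset$ and $r\ge1$, which (R2) excludes for $d=1$.

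We say that the model is in \emph{general position} if, for every $\theta\ge0$ with $\kappa(\theta)<\infty$, the vectors $v_k$, $k\in K$, are linearly independent. This does not depend on $c$.

\begin{proposition}\label{prop-generic}
Assume (A1)--(A3) and general position. For Lebesgue-almost every $c$ satisfying \eqref{eq-standing}, almost every $b\in(0,\infty)^d$ is regular.
\end{proposition}

\subsection{Results in the switch context}\label{S4b}

By \eqref{eq-dual}, Theorem \ref{thm-main}(i) holds for $\Upsilon_\wedge$. Part (ii) describes the input that led to the overflow, with time running backwards from the moment of observation. We single out two cases.

\begin{corollary}[Dirichlet-type switches]\label{cor-dirichlet}
Assume (A1) and (A2), let every source have the patterns $e_1,\dots,e_d$, and let $\min_j\mu_j$ be attained by only one source. For almost every $c$ satisfying \eqref{eq-standing} and almost every $b$ we have $\Upsilon_\wedge(u)\sim C_\wedge u^{-p}e^{-I(b)u}$ with $p$ as in \eqref{eq-p}. Moreover $|\cJ^*|\le1$, so at most one giant job is involved, whatever the number of servers.
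\end{corollary}

\begin{corollary}[Two servers]\label{cor-two}
Let $d=2$, assume \eqref{eq-standing} and (A1)--(A3), and let $b$ be regular. If $S_0=\{i\}$, then $\Upsilon_\wedge(u)\sim\PP(W_i>ub_i)$. Otherwise $\Upsilon_\wedge(u)\sim C_\wedge u^{-p}e^{-I(b)u}$ is of one of the following types.
\begin{center}
\begin{tabular}{c|c|l|c|l}
type & $|K|$ & tight sets & $p$ & cause of overflow\\ \hline
I & $0$ & $\{1,2\}$ & $1/2$ & one tilt\\
II & $0$ & $\{1,2\}$, $\{i\}$ & $0$ & two successive tilts\\
III & $1$ & $\{1,2\}$ & $\alpha_j$ & a tilt and a late giant job\\
IV & $1$ & $\{i\}$ & $\alpha_j+1$ & a tilt and an early giant job\\
V & $2$ & none & $2+\sum_{j\in\cJ^*}\alpha_j$ & one or two giant jobs
\end{tabular}
\end{center}
In types III and IV we write $K=K_j=\{k\}$. In type III,
$$C_\wedge=\frac{\lambda_j\zeta_jh_j(e_k)\Gamma_j(S_0)\,\tau_1}{\sigma_k^{\alpha_j+1}\,|\det(m_1,a_k)|}\left(\frac{c_1}{\theta_2}\EE[e^{\theta_2W_2};W_1=0]+\frac{c_2}{\theta_1}\EE[e^{\theta_1W_1};W_2=0]\right).$$
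If there are two sources, each with one pattern or two distinct patterns, then general position holds for all but finitely many values of $\mu_1/\mu_2$.
\end{corollary}

\section{Examples}\label{S5}

In the examples $d=2$ and $S_0=\{1,2\}$, so (R3) is void. Any $\theta\in\cD$ that satisfies (R1) is then a maximiser. Indeed, by convexity and Lemma \ref{lem-structure}, every $\theta'\in\cD$ has $(\theta'-\theta)\cdot(m_l)_{S_l}\le0$ and $(\theta'-\theta)\cdot a_k\le0$ for $k\in K$.

\subsection{A Beta switch without adjustment coefficient}\label{S5a}

The second Beta switch in \cite[Sec.~5.3]{BS} has $\lambda_1=\lambda_2=1$, $c=(5,8)$, exponential jobs with $\mu_1=1/3$ and $\mu_2=1/4$, and shares $A_{11}\sim\operatorname{Beta}(1.5,2.25)$ and $A_{12}\sim\operatorname{Beta}(3,9/7)$. Since $\EE[1/A_{12}]=23/14$, we have for $0\le x<1/4$
$$\kappa(x,\tfrac14)=\EE\Big[\frac1{1/4+(3/4-3x)A_{11}}\Big]+\frac{23}{14(1-4x)}-4-5x .$$
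For $A\in[0,1]$ and $0\le z<1$ we use the bound
\begin{equation}\label{eq-series}
\EE\Big[\frac1{1-zA}\Big]\le\sum_{i<n}z^i\,\EE[A^i]+\frac{z^n\EE[A^n]}{1-z}.
\end{equation}
With $A=A_{21}$, $z=3/4$ and $n=3$ it gives $\kappa(0,\frac14)<-0.16$. Hence server 2 has no adjustment coefficient. In particular, the condition on the job sizes stated in \cite[Rem.~4.6]{BS} does not guarantee one for every random switch.

Jensen's inequality gives $\kappa(0.07,\frac14)>0.07$, and \eqref{eq-series} with $n=2$ gives $\kappa(0.07,0)<0$. So there is $x_*\in(0,0.07)$ such that $\theta=(x_*,\frac14)$ lies in $\cD$ and has $\{1,2\}$ as its only tight set. The pattern $e_2$ of source 2 is saturated, with $\alpha_2=2$. The vector $m_1$ is finite, and it is positive by convexity. Every $b$ with $b_2/b_1>m_{1,2}/m_{1,1}$ is therefore regular of type III, and
$$\Upsilon_\wedge(u)\sim C_\wedge\,u^{-2}e^{-(x_*b_1+b_2/4)u}.$$

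\subsection{A giant job although both adjustment coefficients exist}\label{S5b}

Take one source of rate $1$ with standard exponential jobs, and $c=(1,15/2)$. Let the switch be $Da_1+(1-D)a_2$ with $a_1=(\frac23,\frac13)$, $a_2=(\frac13,\frac23)$ and $D\sim\operatorname{Beta}(1,3)$.

We have $\kappa(\frac32,0)=\frac12$, while \eqref{eq-series} with $n=3$ gives $\kappa(\frac54,0)=12\,\EE[(7-5D)^{-1}]-\frac94<0$. Further $\kappa(0,\frac12)<0$, and $\kappa(0,x)\uparrow\infty$ as $x\uparrow\frac32$. Thus both servers obey the classical Cram\'er--Lundberg approximation.

Now let $\theta=(\frac54,\frac12)$. Then $\theta\cdot a_1=1$ and $\theta\cdot a_2=\frac34$, so $K=\{1\}$ and $\alpha_1=2$. From $\EE[(1-D)^{-1}]=\EE[D(1-D)^{-2}]=\frac32$ we get $\kappa(\theta)=0$ and $m_1=(23,\frac{33}2)$. Every $b$ with $46/33<b_1/b_2<2$ is thus regular of type III. For $b=(\frac35,\frac25)$ we find $\tau_1=0.02$ and $\sigma_1=0.21$, and
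$$\Upsilon_\wedge(u)\sim C_\wedge\,u^{-2}e^{-0.95u}.$$
Joint overflow is caused by a tilted period of length about $0.02u$, together with one job of size about $0.21u$. This job arrives at an asymptotically uniform time within the period and is split in the ratio $2:1$. The overflow of either server alone involves no such job.

\subsection{Two giant jobs}

Take two sources with deterministic switches $a_1\neq a_2$ in $(0,1)^2$, and inverse Gaussian jobs ($\rho_j=-1/2$) with $\mu_1=\mu_2=\mu$. For sufficiently fast servers, $\theta=(\mu,\mu)$ lies in $\cD$ and has no tight set. Every $b$ strictly between $a_1$ and $a_2$ is then of type V. Each source contributes a giant job, and $\Upsilon_\wedge(u)\sim C_\wedge u^{-3}e^{-\mu u}$.

\section{Proofs}\label{S6}

\subsection{Proofs for Section \ref{S3}}

Fix a non-empty $S_0\subset[d]$. For $t\in[0,\infty)^{S_0}$ set
$$Z_t=(R_i(t_i))_{i\in S_0},\qquad E_t=\{R_i(s)\le R_i(t_i)\text{ for all }s\ge t_i,\ i\in S_0\}.$$

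\begin{lemma}\label{lem-benes}
Almost surely, for all measurable $f\ge0$,
$$\int_{\RR^{S_0}}f(y)\one\{M_i>y_i\text{ for all }i\in S_0\}\diff y=\prod_{i\in S_0}c_i\int f(Z_t)\one_{E_t}\diff t .$$
\end{lemma}

\begin{proof}
The path $R_i$ tends to $-\infty$, jumps only upwards, and has slope $-c_i$ between jumps. Ignore the countably many levels on which a jump lands. For each remaining $y<M_i$ there is exactly one $t$ with $R_i(t)=y=\sup_{s\ge t}R_i(s)$, namely $t=\sup\{s:R_i(s)>y\}$. For $y>M_i$ there is none. The substitution $y=R_i(t)$ proves the claim for one coordinate. Taking product measures gives the general case.
\end{proof}

The sets $S_t(s)=\{i\in S_0:t_i\ge s\}$ decrease in $s$. We call the interval on which $S_t(s)=S$ the \emph{stage} $S$ and write $g_S$ for its length. For each ordering of the $t_i$, the lengths of the $|S_0|$ stages with $S\ne\emptyset$ are coordinates for $t$, with Jacobian $1$.

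Let $\theta\ge0$ have support $S_0$ and $\kappa(\theta)<\infty$. As $\theta\cdot Z_t=\int\theta_{S_t(s)}\cdot\diff R(s)$, we have
\begin{equation}\label{eq-w}
w(t):=\EE[e^{\theta\cdot Z_t}]=\exp\Big(\sum_{S\ne\emptyset}g_S\,\kappa(\theta_S)\Big).
\end{equation}
Under $\diff\QQ_t=w(t)^{-1}e^{\theta\cdot Z_t}\diff\PP$ the claims form a Poisson process whose intensity in stage $S$ is $e^{\theta_S\cdot x}\nu(\diff x)\diff s$. Finally, $S\mapsto\kappa(\theta_S)$ is supermodular, because
\begin{multline}\label{eq-super}
\kappa(\theta_{S\cup S'})+\kappa(\theta_{S\cap S'})-\kappa(\theta_S)-\kappa(\theta_{S'})\\
=\int e^{\theta_{S\cap S'}\cdot x}\big(e^{\theta_{S\setminus S'}\cdot x}-1\big)\big(e^{\theta_{S'\setminus S}\cdot x}-1\big)\nu(\diff x)\ge0 .
\end{multline}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
Let $\theta=\eta\theta'$ with $0\ne\theta'\in\cD$ and $0<\eta<1$. By strict convexity, $\kappa(\theta_S)<0$ for all non-empty $S\subset S_0$, so $\int w(t)\diff t<\infty$. Lemma \ref{lem-benes} with $f(y)=e^{\theta\cdot y}$ gives $\EE[e^{\theta\cdot M}]<\infty$. Markov's inequality and $\eta\uparrow1$ yield the upper bound.

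For the lower bound, note that a small positive multiple of $(1,\dots,1)$ satisfies all constraints with $S\neq\emptyset$ strictly. By Lagrangian duality \cite[Thm.~28.2]{Roc} there are $\xi_S\ge0$ with
\begin{equation}\label{eq-lagrange}
I(b)=\sup\Big\{\theta\cdot b-\sum_{S\ne\emptyset}\xi_S\kappa(\theta_S):\ \theta\ge0,\ \kappa(\theta)<\infty\Big\}.
\end{equation}
Take $S_0=[d]$, let $\varepsilon>0$, and put $t_i=\varepsilon+\sum_{S\ni i}\xi_S$. The cumulant function of $Z_t$ is $\Lambda(\theta)=\int_0^\infty\kappa(\theta_{S_t(s)})\diff s$. Among all ways of writing $t$ as a non-negative combination of indicator vectors, the level sets of $t$ give the largest value to a supermodular function that vanishes at $\emptyset$ \cite[Sec.~4]{Lov}. Hence, for $\theta\ge0$ with $\kappa(\theta)<\infty$,
$$\Lambda(\theta)\ge\sum_S\xi_S\kappa(\theta_S)+\varepsilon\kappa(\theta),$$
while $\Lambda(\theta)=\infty$ if $\kappa(\theta)=\infty$.

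Let $\Lambda^*$ be the convex conjugate of $\Lambda$ and $F(z)=\inf_{z'\ge z}\Lambda^*(z')$. For integer $u$, the vector $Z_{ut}$ is distributed as a sum of $u$ copies of $Z_t$, so Cram\'er's theorem \cite[Cor.~6.1.6]{DZ} applies. Its upper bound gives $F(z)\le-\log\PP(Z_t\ge z)<\infty$. Thus the convex function $F$ is continuous. Its conjugate is $\Lambda$ on $\{\theta\ge0\}$ and $\infty$ elsewhere. Consequently
$$F(b)=\sup_{\theta\ge0}(\theta\cdot b-\Lambda(\theta))\le I(b)-\varepsilon\inf_{\theta\ge0}\kappa(\theta).$$
The last infimum is finite, since $\kappa(\theta)\ge\sum_i\kappa(\theta_ie_i)$. Now $\Psi_\wedge$ is monotone and $\Psi_\wedge(u)\ge\PP(Z_{ut}>ub)$. Cram\'er's lower bound and the continuity of $F$ give $\liminf u^{-1}\log\Psi_\wedge(u)\ge-F(b)$. Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proofs for Section \ref{S4a}}

Below, $C$ and $\gamma$ denote positive constants that may change from line to line.

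\subsubsection*{The tilted claims}

Write a claim of source $j$ as $\sum_{k\in N_j}y_ka_k$ with $y_k=X_jD_k$. By a change of variables, the intensity of $y$ under the tilt $\theta_S$ has the density
\begin{equation}\label{eq-density}
\nu_j^S(y)=\tilde f_j(|y|)\,h_j\Big(\frac y{|y|}\Big)\,|y|^{\rho_j-\beta(N_j)}\prod_{k\in N_j}y_k^{\beta_k-1}e^{-(\mu_j-\theta_S\cdot a_k)y_k},
\end{equation}
where $\tilde f_j(x)=\lambda_jf_j(x)x^{1-\rho_j}e^{\mu_jx}\to\lambda_j\zeta_j$.

Suppose that $\theta\cdot a_k\le\mu_j$ for all $j$ and $k\in N_j$. Then the exponential factor of $y_k$ disappears exactly when $k\in K(S)$. We call these coordinates \emph{heavy} in stage $S$, and the others \emph{light}. Put $\alpha_j(S)=\beta(N_j\setminus K(S))-\rho_j\ge\alpha_j$. For $j\in\cJ^*$, $z\in(0,\infty)^{K_j}$ and $y'\in(0,\infty)^{N_j\setminus K_j}$ let
\begin{align*}
\psi_j(z)&=\lambda_j\zeta_j\,h_j(z/|z|)\,|z|^{\rho_j-\beta(N_j)}\prod_{k\in K_j}z_k^{\beta_k-1},\\
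\omega_j^S(y')&=\one\{K_j\subset K(S)\}\prod_{k\in N_j\setminus K_j}(y'_k)^{\beta_k-1}e^{-(\mu_j-\theta_S\cdot a_k)y'_k}.
\end{align*}
Note that $\int\omega_j^S=\Gamma_j(S)$ and $\omega_j^S\le\omega_j^{S_0}$.

\begin{lemma}\label{lem-claims}
Suppose in addition that $\alpha_j>0$ for all $j\in\cJ^*$. Let $S\subset S_0$, $j\in\cJ$ and $H=K(S)\cap N_j$.
\begin{enumerate}[(a)]
\item The density $\nu_j^S$ is integrable. Its light coordinates have a finite exponential moment, and its heavy coordinates have tails of exact order $x^{-\alpha_j(S)}$.
\item For $\emptyset\ne L\subset H$ and large $x$,
$$\int\sup_{y_k>x,\,k\in L}\nu_j^S(y)\prod_{k\in N_j\setminus L}\diff y_k\le Cx^{-\alpha_j(S)-|L|}.$$
\item If $H=K_j\ne\emptyset$, then $u^{\alpha_j+|K_j|}\nu_j^S(uz,y')\to\psi_j(z)\omega_j^S(y')$, locally uniformly in $z$. For fixed $\varepsilon>0$ and large $u$, the left side is at most $C\omega_j^S(y')$ for all $z>\varepsilon$ and all $y'$.
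\end{enumerate}
\end{lemma}

\begin{proof}
The case $H=\emptyset$ is clear from \eqref{eq-density}. Otherwise the power of $|y|$ in \eqref{eq-density} is $-\alpha_j(S)-\beta(H)<0$. Choose $x_0$ beyond which $\tilde f_j$ is bounded. The region $|y|\le x_0$ has finite mass. Outside it we may replace $|y|$ by $\max(|y_H|,x_0)$. This bounds $\nu_j^S$ by an integrable function of $y_H$ times gamma densities in the light coordinates, and gives the first two claims of (a).

If $y_k>x$ for $k\in L$, then $y_k^{\beta_k-1}\le|y_H|^{\beta_k}/x$ for these $k$. Hence $\nu_j^S(y)$ is bounded by the same gamma densities times
$$Cx^{-|L|}\big(x+|y_{H\setminus L}|\big)^{-\alpha_j(S)-\beta(H\setminus L)}\prod_{k\in H\setminus L}y_k^{\beta_k-1}.$$
Integration gives (b), and $L=H$ gives the bound in (c). The limit in (c) is read off from \eqref{eq-density}. Part (b) with $L=\{k\}$ bounds the marginal density of $y_k$ by $Cy_k^{-\alpha_j(S)-1}$. Conversely, restricting the light coordinates to $[0,1]$ shows that, for large $x$,
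\begin{equation}\label{eq-lowermass}
\int\one\{x<y_k\le2x\text{ for all }k\in H\}\,\nu_j^S(y)\diff y\ge\gamma x^{-\alpha_j(S)} .
\end{equation}
This completes (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-structure}]
Sufficiency is Lemma \ref{lem-claims}(a). If $\theta\cdot a_k>\mu_j$ for some $k\in N_j$, then \eqref{eq-density} with $S=S_0$ grows exponentially in $y_k$ and is not integrable. The bound \eqref{eq-lowermass} holds for either sign of $\alpha_j$. Summing it over $x=2^i$ shows that $\kappa(\theta)=\infty$ if $\alpha_j\le0$ for some $j\in\cJ^*$. Finally, if $S,S'$ were incomparable tight sets, then \eqref{eq-super} would be strict by (A3). This contradicts $\theta\in\cD$.
\end{proof}

\subsubsection*{Estimates under the tilted measures}

From now until the end of the proof of Theorem \ref{thm-main}, fix a regular $b$ together with $\theta$, $\tau$ and $\sigma$. Write $b^0=b_{S_0}$. As the $m_l$ are finite, Lemma \ref{lem-claims}(a) gives $\alpha_j(S_l)>1$ whenever $K(S_l)\cap N_j\neq\emptyset$. Fix $q\in(0,1)$ such that all these numbers exceed $1+q$, and $\alpha_j>q$ for all $j\in\cJ^*$.

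Let $V^\perp$ be the orthogonal complement of $V$ in $\RR^{S_0}$, of dimension $n=|S_0|-|K|$, and let $\pi$ be the orthogonal projection onto it. Decompose $z\in\RR^{S_0}$ as
$$z=\pi z+\sum_{k\in K}\varrho_k(z)v_k .$$
A claim $x$ in stage $S$ adds $x_S$ to $Z_t$. This leads to the following key fact.
\begin{quote}
$(*)$ A heavy coordinate $y_k$ adds $y_k$ to $\varrho_k(Z_t)$. It has no influence on $\pi Z_t$, on the other $\varrho_{k'}(Z_t)$, or on the increments of $R_i$ after $t_i$ for $i\in S_0$.
\end{quote}
Indeed $v_k\in\RR^S$, and the components in $S$ have $t_i$ at least as large as the arrival time.

By (R1) and (R2), the vectors $\bar m_l=\pi((m_l)_{S_l})$, $l\le r$, are linearly independent, and $\pi b^0=\sum_l\tau_l\bar m_l$. If $r=0$, then $n=0$ by (R2).

Call the stages $S_1,\dots,S_r$ \emph{long}, and denote their lengths by $\ell=(\ell_1,\dots,\ell_r)$. Call the other stages with $S\ne\emptyset$ \emph{short}, and denote their total length by $g$. By \eqref{eq-w}, $w(t)$ depends only on the short stages, and $w(t)\le e^{-\gamma g}$. Let
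$$T_u=\{t:\ g\le\log^2u,\ |\ell-u\tau|\le\sqrt u\log^2u\},\qquad\text{so that}\qquad\int_{T_u}w(t)\diff t\le u^{r/2+o(1)} .$$
Fix cubes $B'\subset V^\perp$ and $B''\subset\RR^K$, and set $B=\{z:\pi z\in B',\ \varrho(z)\in B''\}$. Then $|B|=J|B'||B''|$, where $J^2$ is the Gram determinant of the $v_k$. Let $\tilde E_t\supset E_t$ be defined like $E_t$, but with $s$ restricted to the \emph{windows} $[t_i,t_i+\log^3u]$. Finally let
$$F_\delta=\{|R(s)-u\varphi(s/u)|\le\delta(u+s)\text{ for all }s\ge0\}.$$

We use Stone's local limit theorem \cite{Sto} in the following form. Let $Y$ be a square integrable L\'evy process in $\RR^n$ with $|\EE e^{\mathrm i\eta\cdot Y(1)}|<1$ for all $\eta\ne0$. Then, uniformly in $z$ as $s\to\infty$,
$$s^{n/2}\PP(Y(s)\in z+B')=|B'|\,\mathfrak g_{\operatorname{Cov}Y(1)}\big((z-\EE Y(s))/\sqrt s\big)+o(1),$$
where $\mathfrak g_\Sigma$ is the centred normal density with covariance $\Sigma$.

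For $r\ge1$ this applies to the increments of $\pi(R_{S_1})$ in stage $S_1$. They have exponential moments by $(*)$. Suppose that their characteristic function has modulus one at $\eta\in V^\perp$. Since $y$ has a density, $\eta_{S_1}\cdot a_k=0$ for all $k$. By (A3), $\eta_{S_1}=0$. Thus $\eta$ is orthogonal to $\RR^{S_1}+V$, and $\eta=0$ by (R2).

\begin{lemma}\label{lem-estimates}
Let $a,\delta>0$. The following hold as $u\to\infty$, and (b)--(e) are uniform in $t\in T_u$ and $z\in V^\perp$.
\begin{enumerate}[(a)]
\item $\int_{T_u^c}w(t)\,\QQ_t(Z_t\in ub^0+B)\diff t=O(u^{-a})$.
\item $\QQ_t(\pi Z_t\in z+B')\le Cu^{-n/2}\exp\big(-\gamma|z-\sum_l\ell_l\bar m_l|/\sqrt u\big)$.
\item $\QQ_t(\pi Z_t\in z+B',\,F_\delta^c)\le u^{-n/2-q+o(1)}$.
\item $\QQ_t(\tilde E_t\setminus E_t)=O(u^{-a})$.
\item For sufficiently small $\varepsilon>0$ and every $k\in K$,
$$\QQ_t(Z_t\in ub^0+B,\text{ no claim has a heavy coordinate }y_k>\varepsilon u)=O(u^{-a}).$$
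\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only light coordinates enter $\pi Z_t$. Chernoff's bound with parameter $u^{-1/2}$, applied in each coordinate direction, gives for large $u$ and all $t$ and $x$
\begin{equation}\label{eq-chernoff}
\QQ_t\Big(\Big|\pi Z_t-\sum_l\ell_l\bar m_l\Big|\ge x\Big)\le C\exp\Big(-\frac{\gamma x}{\sqrt u}+\frac{C|\ell|}u+\frac{Cg}{\sqrt u}\Big).
\end{equation}
As the $\bar m_l$ are independent, $Z_t\in ub^0+B$ forces a deviation of at least $\gamma|\ell-u\tau|-C$. Since $|\ell|\le Cu+|\ell-u\tau|$, the integrand in (a) is at most $C\exp(-\gamma|\ell-u\tau|/\sqrt u-\gamma g)$. Its integral over $T_u^c$ is $O(u^{r/2}e^{-\gamma\log^2u})$.

(b) Write $R=R'+R''$ with two independent copies, each having half the claim intensity and half the drift. By Stone's theorem in stage $S_1$, the projection of either half lies in any given translate of $B'$ with probability at most $Cu^{-n/2}$. On the event in (b), one half deviates from $\frac12\sum_l\ell_l\bar m_l$ by at least $\frac12|z-\sum_l\ell_l\bar m_l|-C$. Apply \eqref{eq-chernoff} to that half and the local bound to the other.

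(c) By the same splitting, it suffices to show that a half deviates from $\frac u2\varphi(s/u)$ by more than $\frac\delta2(u+s)$, for some $s$, with probability at most $u^{-q+o(1)}$. In a long stage the claims have a finite moment of order $1+q$. By the inequalities of Doob and von Bahr--Esseen \cite{vBE}, a deviation of order $u$ from the mean path has probability $O(u^{-q})$. The sum of the claims in short stages has a $q$-th moment $O(\log^2u)$, since $x\mapsto x^q$ is subadditive. So it reaches order $u$ with probability $O(u^{-q}\log^2u)$. In the final stage $\emptyset$ the claims are light-tailed, and the probability is exponentially small. Replacing the actual stage lengths by $u\tau_l$ and $0$ changes the mean path by $o(u)$, uniformly in $s$.

(d) Let $i\in S_0\setminus S$ and $\Delta_i(S)=\kappa(\theta_S+\frac12\theta_ie_i)-\kappa(\theta_S)$, which is finite. If $S$ is tight or empty, then $\kappa(\theta_S)=0\ge\kappa(\theta_{S\cup\{i\}})$, and strict convexity gives
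\begin{equation}\label{eq-negative}
\Delta_i(S)<0,\qquad\text{and hence}\qquad m_i(\theta_S)<0,
\end{equation}
where $m_i(\cdot)$ is the $i$-th coordinate of $m(\cdot)$. Under $\QQ_t$,
$$\exp\Big(\tfrac12\theta_i(R_i(s)-R_i(t_i))-\int_{t_i}^s\Delta_i(S_t(s'))\diff s'\Big),\qquad s\ge t_i,$$
is a martingale with mean one. If $R_i(s)>R_i(t_i)$ for some $s>t_i+\log^3u$, it exceeds $\exp(\gamma\log^3u-C\log^2u)$. The maximal inequality gives (d).

(e) Write $\varrho_k(Z_t)=Y+Y'$, where $Y$ is the sum of all heavy coordinates $y_k$. Let $\bar Y$ and $\bar Y'$ be the expected contributions of the long stages. On $\{Z_t\in ub^0+B\}$, condition (R1) gives
$$(Y-\bar Y)+(Y'-\bar Y')=\sigma_ku+o(u).$$
Only light coordinates enter $Y'$, so as in \eqref{eq-chernoff} we get $\QQ_t(Y'-\bar Y'>\sigma_ku/3)\le Ce^{-\gamma\sqrt u}$. On the event in (e), $Y$ equals the sum $Y^\varepsilon$ of those heavy $y_k$ that are at most $\varepsilon u$. Take $\eta=q\log u/(2\varepsilon u)$. Use $e^x-1-x\le x^{1+q}e^x$ in the long stages and $e^x-1\le x^qe^x$ in the short ones. This gives
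$$\log\EE_{\QQ_t}\big[e^{\eta(Y^\varepsilon-\bar Y)}\big]\le C\big(u\eta^{1+q}+\eta^q\log^2u\big)u^{q/2}\longrightarrow0 .$$
Hence $\QQ_t(Y^\varepsilon-\bar Y>\sigma_ku/3)\le2u^{-q\sigma_k/(6\varepsilon)}$ for large $u$, which proves (e).
\end{proof}

\subsubsection*{The main asymptotic evaluation}

We first define the constant. For $t\in T_u$ and large $u$, the ordering of the $t_i$ corresponds to a maximal chain of subsets of $S_0$ that contains $S_1,\dots,S_r$. For each $l=0,\dots,r$, the times $t_i$ with $i\in S_l\setminus S_{l+1}$ are separated only by short stages.

Fix such a chain and the lengths of its short stages. For each early source $j$ fix a time $s_j$ before stage $S_1$ and a vector $y'_j\in(0,\infty)^{N_j\setminus K_j}$, and add the claim with coordinates $(0,y'_j)$ at time $s_j$. Let $\chi_l$ be the probability that
$$R_i(s)\le R_i(t_i)\quad\text{for all }s\ge t_i\text{ and }i\in S_l\setminus S_{l+1},$$
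when the claims are tilted as under $\QQ_t$, except that stage $S_{l+1}$ lasts forever. This does not depend on $\ell$. With $\chi=\chi_0\cdots\chi_r$, put
$$\mathcal H=\sum_{\text{chains}}\int w(t)\,\chi\prod_{j\text{ early}}\omega_j^{S_t(s_j)}(y'_j)\diff y'_j\diff s_j\prod_{S\text{ short}}\diff g_S .$$
This is finite, as $w(t)\le e^{-\gamma g}$ and $s_j\le g$.

It is also positive. If there are early sources, then $S_1\neq S_0$, and we may restrict all $s_j$ to the first stage $S_0$, where the added claims do not affect $\chi$. Then $\chi_l>0$, because a long interval without claims has positive probability and the subsequent drifts are negative by \eqref{eq-negative}.

Let $\Sigma=\sum_l\tau_l\Sigma_l$, where $\Sigma_l$ is the covariance per unit time of $\pi(R_{S_l})$ in stage $S_l$. Define
\begin{equation}\label{eq-C0}
C_0=\frac{\mathcal H}{J}\prod_{i\in S_0}c_i\int_{\RR^r}\mathfrak g_\Sigma\Big(\sum_lx_l\bar m_l\Big)\diff x\ \prod_{j\in\cJ^*}\psi_j(\sigma_{K_j})\prod_{j\text{ late}}\sum_{l=1}^r\tau_l\Gamma_j(S_l)\ \in(0,\infty).
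\end{equation}

\begin{proposition}\label{prop-core}
For an event $G$ let $\cN_u(G)=\prod_{i\in S_0}c_i\int w(t)\,\QQ_t(Z_t\in ub^0+B,E_t,G)\diff t$. Then
$$\lim_{u\to\infty}u^p\cN_u(\Omega)=C_0|B|,\qquad\liminf_{u\to\infty}u^p\cN_u(G_u(\delta,O))\ge C_0|B|\,\PP(U\in O).$$
\end{proposition}

\begin{proof}
\emph{Step 1: localisation.} Apply Lemma \ref{lem-estimates} with $a=p+r+1$, and fix $\varepsilon<\min_k\sigma_k/2$ as in its part (e). At a cost $o(u^{-p})$, uniformly in $G$, we restrict $t$ to $T_u$ and replace $E_t$ by $\tilde E_t$.

\emph{Step 2: one giant claim per source.} Say that a claim \emph{covers} $k\in K$ if its coordinate $y_k$ is heavy and exceeds $\varepsilon u$. Call a claim \emph{large} if it covers some $k$. Let $\Xi$ be the number of ways to choose, for every $j\in\cJ^*$, one claim that covers all of $K_j$. We show that
\begin{equation}\label{eq-Xi}
\int_{T_u}w(t)\,\EE_{\QQ_t}\big[|\Xi-1|;Z_t\in ub^0+B\big]\diff t=o(u^{-p}).
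\end{equation}
By Lemma \ref{lem-estimates}(e) we may assume that every $k\in K$ is covered. A \emph{redundant configuration} consists of more than $|\cJ^*|$ and at most $|K|+1$ distinct large claims, together with an assignment of each $k\in K$ to one of these claims that covers it. If $\Xi=0$, such a configuration exists. If $\Xi\ge2$, each choice counted by $\Xi$ can be extended to one by adding a further large claim. So $|\Xi-1|$ is at most the number of redundant configurations.

We bound the expected number of these on $\{Z_t\in ub^0+B\}$ by the multivariate Mecke equation \cite[Thm.~4.4]{LP}. This says that the chosen claims are integrated against their intensity and added to an independent background with law $\QQ_t$. Bound the density of each claim by its supremum over the values, above $\varepsilon u$, of the coordinates assigned to it. When everything else is fixed, $(*)$ confines the $|K|$ assigned coordinates to a translate of $B''$. The condition on $\pi Z_t$ does not involve them, and by Lemma \ref{lem-estimates}(b) it has probability at most $Cu^{-n/2}$. Lemma \ref{lem-claims}(a),(b) therefore bounds the expectation by a finite sum of terms
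$$Cu^{-n/2-|K|}\prod_{\text{chosen claims}}\ \sum_Sg_S\,u^{-\alpha_j(S)} .$$
Here $j$ is the source of the claim, and $S$ runs through the stages in which this claim can be large and cover the indices assigned to it.

By the choice of $q$, every factor of the product is at most $u^{-q+o(1)}$. Each late source supplies a factor that is at most $Cu^{1-\alpha_j}$. An early source has an index $k\in K_j\setminus K(S_1)$, which can be covered only in a short stage. So it supplies a factor that is at most $u^{-\alpha_j+o(1)}$. At least one further factor remains. By \eqref{eq-p} each term is thus at most $u^{-p-r/2-q+o(1)}$. Integration over $T_u$ proves \eqref{eq-Xi}.

\emph{Step 3: domination.} By \eqref{eq-Xi} we may insert the factor $\Xi$ into $\cN_u(G)$. Apply the Mecke equation once more. For each $j\in\cJ^*$, a claim is now added to the background at a time $s_j$ with $K_j\subset K(S_t(s_j))$. It has heavy coordinates $y_k>\varepsilon u$, $k\in K_j$, and light coordinates $y'_j$.

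As outer variables we take the chain, the short lengths, $x=(\ell-u\tau)/\sqrt u$, the vectors $y'_j$, the times $s_j$ of early sources, and the scaled times $s_j/u$ of late sources. The substitutions produce a factor $u^{r/2}$, and a factor $u$ for each late source. Let $\mathcal X_u$ be the remaining integral, over the heavy coordinates and the background, multiplied by $u^{n/2+|K|+\sum_{j\in\cJ^*}\alpha_j}$. By \eqref{eq-p},
\begin{equation}\label{eq-outer}
u^p\cN_u(G)=\prod_{i\in S_0}c_i\int w(t)\,\mathcal X_u\ \diff(\text{outer variables})+o(1).
\end{equation}
The heavy coordinates again range over a translate of $B''$. Lemmas \ref{lem-claims}(c) and \ref{lem-estimates}(b) therefore give
$$w(t)\,\mathcal X_u\le Ce^{-\gamma g-\gamma|x|}\prod_{j\in\cJ^*}\omega_j^{S_0}(y'_j)\,e^{C|y'_j|/\sqrt u}.$$
The early times are at most $g$, and the scaled late times are bounded. For large $u$ this yields an integrable majorant.

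\emph{Step 4: the pointwise limit.} Let $G=\Omega$ and fix the outer variables. We may assume that no scaled late time is an endpoint of one of the intervals defining $\varphi$. For large $u$ each late claim then lies in a fixed long stage and outside all windows.

Let $\delta'>0$ be small. By Lemma \ref{lem-estimates}(c), backgrounds outside $F_{\delta'}$ contribute $o(1)$ to $\mathcal X_u$. Since $t_i/u\to\sum_{l:\,i\in S_l}\tau_l$, a background in $F_{\delta'}$ contributes $u\sum_l\tau_l(m_l)_{S_l}+O(\delta'u)$ to $Z_t$. By (R1), the translate of $B''$ over which the heavy coordinates range then lies within $O(\delta'u)$ of $u\sigma$. In particular the constraints $y_k>\varepsilon u$ are satisfied. By $(*)$, neither $\pi Z_t$ nor $\tilde E_t$ depends on these coordinates. Integrate them out using Lemma \ref{lem-claims}(c), remove the restriction to $F_{\delta'}$ again, and let $\delta'\downarrow0$. This gives
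$$\mathcal X_u=|B''|\prod_{j\in\cJ^*}\psi_j(\sigma_{K_j})\,\omega_j^{S_t(s_j)}(y'_j)\cdot u^{n/2}\,\QQ_t^+(\pi Z_t\in u\pi b^0+B',\tilde E_t)+o(1),$$
where $\QQ_t^+$ indicates that the claims $(0,y'_j)$ are added at the times $s_j$.

Condition on the background in the windows and the short stages. This determines $\tilde E_t$. These periods and the added claims contribute $O(\log^3u)$, in probability, to $\pi Z_t$. The rest of $\pi Z_t$ is an independent sum of L\'evy increments over the times $\ell_l-O(\log^3u)$. Apply Stone's theorem to the first summand and the central limit theorem to the others. Uniformly in $z$, the rest lies in $z+B'$ with probability
$$u^{-n/2}\Big(|B'|\,\mathfrak g_\Sigma\Big(\frac{z-\sum_l\ell_l\bar m_l}{\sqrt u}\Big)+o(1)\Big).$$
The windows belonging to different sets $S_l\setminus S_{l+1}$ are disjoint for large $u$, and their length tends to infinity. Hence $\QQ_t^+(\tilde E_t)\to\chi$. Altogether
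$$\mathcal X_u\longrightarrow|B'||B''|\,\chi\,\mathfrak g_\Sigma\Big(\sum_lx_l\bar m_l\Big)\prod_{j\in\cJ^*}\psi_j(\sigma_{K_j})\,\omega_j^{S_t(s_j)}(y'_j).$$
For a late source, integration over $y'_j$ and the scaled time gives $\sum_l\tau_l\Gamma_j(S_l)$. Dominated convergence in \eqref{eq-outer} proves the first assertion.

For the second, restrict the outer variables to those for which the limit of $(s_j/u)_j$ lies in $O$. This limit has the entry $0$ for early sources, and $O$ is open, so $(s_j/u)_j\in O$ for large $u$. On $F_{\delta'}$ the added claims equal $uz_j+O(\delta'u)$. For small $\delta'$ and large $u$ the event $G_u(\delta,O)$ therefore occurs, and $\mathcal X_u$ has the same limit as before. By the definition of $U$, the restriction multiplies the integral by $\PP(U\in O)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\mathcal A_u=\{M_i>ub_i\text{ for all }i\in S_0\}$. Lemma \ref{lem-benes} and the definition of $\QQ_t$ give, for every event $G$,
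$$\int_{ub^0+B}\PP(M_i>y_i\text{ for all }i\in S_0,\ G)\diff y=\prod_{i\in S_0}c_i\int w(t)\,\EE_{\QQ_t}\big[e^{-\theta\cdot Z_t};Z_t\in ub^0+B,E_t,G\big]\diff t .$$
Let $\eta>0$ and choose $B$ with $|\theta\cdot z|\le\eta$ on $B$. The right side then equals $e^{-I(b)u}\cN_u(G)$ up to a factor in $[e^{-\eta},e^\eta]$. The left side is at most $|B|\,\PP(\mathcal A_u,G)$ if $B$ lies in the positive orthant, and at least this if $B$ lies in the negative orthant. Proposition \ref{prop-core} and $\eta\downarrow0$ give
\begin{equation}\label{eq-active}
\PP(\mathcal A_u)\sim C_0u^{-p}e^{-I(b)u},\qquad\liminf_{u\to\infty}\PP(G_u(\delta,O)\mid\mathcal A_u)\ge\PP(U\in O).
\end{equation}

It remains to include the components outside $S_0$. The variable $\Phi_i$ is a continuous function of $U$, because
$$\Phi_i=\max_{\cJ'\subset\cJ^*}\Big(\sum_{j\in\cJ'}z_{j,i}+\sup_{s\ge\max_{j\in\cJ'}U_j}\varphi_i(s)\Big),\qquad\max\emptyset:=0 .$$
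Let $O^+_\eta$ be the open set of arrival times for which $\Phi_i>b_i+\eta$ for all $i\notin S_0$. Let $O^-_\eta$ be the open set for which $\Phi_i<b_i-\eta$ for some $i\notin S_0$. The final slope of $\varphi$ is negative. Hence, for small $\delta$, the event $G_u(\delta,O^+_\eta)$ implies ruin of all components outside $S_0$, while $G_u(\delta,O^-_\eta)$ excludes it.

By (R3), $\PP(U\in O_\eta^+)\to P_*$ and $\PP(U\in O_\eta^-)\to1-P_*$ as $\eta\downarrow0$. So \eqref{eq-active} gives $\PP(M>ub\mid\mathcal A_u)\to P_*$, which proves (i). For (ii), apply \eqref{eq-active} to $O\cap O^+_\eta$ with a sufficiently small $\delta$, divide by $P_*$, and let $\eta\downarrow0$.
\end{proof}

\subsubsection*{Genericity}

\begin{proof}[Proof of Proposition \ref{prop-generic}]
\emph{Optimality conditions.} Let $\theta\in\cD$ satisfy $\theta\cdot b=I(b)$. Then $\theta$ attains the supremum in \eqref{eq-lagrange}, and $\xi_S>0$ only if $S\cap S_0$ is tight or empty. Moreover $m(\theta_S)$ is finite whenever $\xi_S>0$. Otherwise a heavy coordinate would have infinite mean, so $\theta_S\cdot m(\theta_S)=\infty$, and the function in \eqref{eq-lagrange} would have derivative $+\infty$ in the direction $-\theta$.

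Consider a direction $\eta$ with $\eta\cdot a_k<0$ for $k\in K$ and $\eta_i\ge0$ for $i\notin S_0$. By Lemma \ref{lem-structure}, small steps in this direction are admissible in \eqref{eq-lagrange}. Hence $\eta\cdot(b-\sum_S\xi_Sm(\theta_S)_S)\le0$. Subtracting small multiples of $\theta$ extends this to directions with $\eta\cdot a_k\le0$. Put $\tau_l=\sum_{S\cap S_0=S_l}\xi_S$. Farkas' lemma gives $\sigma_k\ge0$ with
\begin{equation}\label{eq-kkt}
b_{S_0}=\sum_l\tau_l(m_l)_{S_l}+\sum_{k\in K}\sigma_kv_k,\qquad b_i\le\sum_l\tau_l\,m_{l,i}^++\sum_{k\in K}\sigma_ka_{k,i}\quad(i\notin S_0),
\end{equation}
where terms with $\tau_l=0$ are omitted. Here we used that $m(0)<0$.

\emph{The exceptional speeds.} There are finitely many choices of $S_0$, $K$ and a chain $S_1\supsetneq\dots\supsetneq S_r$, so we may fix one. Let $\Theta$ be the set of $\theta\ge0$ with $\kappa(\theta)<\infty$ that have these sets $S_0$ and $K$. By Lemma \ref{lem-structure} and general position, $\Theta$ is empty or open in an affine space parallel to $V^\perp$, of dimension $n=|S_0|-|K|$. Moving within $\Theta$ changes only the exponential rates of the light coordinates in \eqref{eq-density}. So $\kappa(\theta_{S_l})$ is smooth on $\Theta$, and $m_l$ is either nowhere finite on $\Theta$ or finite and smooth.

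The map $(\theta,c)\mapsto(\kappa(\theta_{S_l}))_{l\le r}$ is a submersion, because its gradients in $c$ are the independent vectors $-\theta_{S_l}$. By the parametric transversality theorem \cite[Ch.~2, \S3]{GP}, for almost every $c$ the value $0$ is regular for $\theta\mapsto(\kappa(\theta_{S_l}))_{l\le r}$. Fix such a $c$. The zero set is then empty or a manifold of dimension $n-r$. On it, the vectors $\pi((m_l)_{S_l})$ are independent whenever the $m_l$ are finite.

\emph{The exceptional buffers.} If some $\tau_l$ or $\sigma_k$ vanishes, then \eqref{eq-kkt} places $b_{S_0}$ in one of finitely many smooth images of manifolds of dimension at most
$$(n-r)+(r+|K|-1)=|S_0|-1 .$$
If $\RR^{S_1}+V\ne\RR^{S_0}$, then $b_{S_0}$ lies in a proper subspace. Both cases give null sets. Outside them (R1) and (R2) hold with positive coefficients.

The support function of $\cD\cap\RR^{S_0}$ is differentiable at almost every $b_{S_0}$, and there $\theta$ is its gradient. So $\theta$, $\tau$, $\sigma$ and the laws of the $\Phi_i$ are measurable functions of $b_{S_0}$ alone. Since $m_{l,i}$ is non-increasing in $l$, the upper bound for $b_i$ in \eqref{eq-kkt} is the value of $\Phi_i$ at $U=0$. For $i\notin S_0$ we exclude this value of $b_i$ and the countably many atoms of $\Phi_i$. By Fubini's theorem this removes a null set. As the $\Phi_i$ are continuous in $U$, and $U$ charges every neighbourhood of $0$, condition (R3) follows.
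\end{proof}

\subsection{Proofs for Section \ref{S4b}}

\begin{proof}[Proof of Corollary \ref{cor-dirichlet}]
Condition (A3) is clear. If $\kappa(\theta)<\infty$, then $\theta_i\le\min_j\mu_j$ for all $i$. So only the source with the smallest $\mu_j$ can have saturated patterns, and the $v_k$ are distinct unit vectors. Apply Proposition \ref{prop-generic}, Theorem \ref{thm-main} and \eqref{eq-dual}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-two}]
By (R2) we have $r+|K|\le|S_0|$. If $S_0=\{i\}$, there is thus no late source, so $P_*=1$, and the claim follows from \eqref{eq-active}.

Let $S_0=\{1,2\}$. By (R2), $K=\emptyset$ forces $S_1=S_0$, and $r=0$ forces $|K|=2$. If $K=\{k\}$ and $S_1=\{i\}$, then $v_k\notin\RR^{S_1}$, so the source is early. This gives the table, with $p$ from \eqref{eq-p}.

In type III we have $n=r=1$, so $J^{-1}\int\mathfrak g_\Sigma(x\bar m_1)\diff x=|\det(m_1,a_k)|^{-1}$. Further $\psi_j(\sigma_k)=\lambda_j\zeta_jh_j(e_k)\sigma_k^{-\alpha_j-1}$. By Lemma \ref{lem-benes}, the chain with the short stage $\{2\}$ contributes
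$$\int_0^\infty\EE\Big[e^{\theta_2R_2(s)};\,M_1=0,\ R_2(s)=\sup_{s'\ge s}R_2(s')\Big]\diff s=\frac{\EE[e^{\theta_2M_2};M_1=0]}{c_2\theta_2}$$
to $\mathcal H$. The other chain is symmetric, and \eqref{eq-C0} gives the stated constant.

Finally, suppose that general position fails at some $\theta$. If $S_0=\{i\}$, two patterns are saturated. They belong to different sources, say $k\in N_1$ and $k'\in N_2$, and then $\mu_1/\mu_2=a_{k,i}/a_{k',i}$. If $S_0=\{1,2\}$, either two equal patterns or at least three patterns are saturated. In the latter case two of them belong to one source $j$, so $\theta=(\mu_j,\mu_j)$. In both cases $\mu_1=\mu_2$.
\end{proof}

\end{document}
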